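# A ZERO–ONE LAW FOR RESAMPLING AND THE BICKEL–GÖTZE–VAN ZWET RULE

Claude

*Autonomous unpublished manuscript*

The rule of Bickel, Götze and van Zwet selects the size $m$ of an "$m$ out of $n$" bootstrap sample by minimizing the distance between the bootstrap distributions at neighbouring sizes. It can fail if two wrong distributions agree at some $m$ of order $n$. We prove that the rule is consistent on a geometric grid of sizes for two general classes of test statistics and centred estimators. Without replacement, it suffices that no single observation is influential and that the statistic converges jointly on overlapping samples. Neither condition can be dropped. With replacement, it suffices that the statistic is locally weakly convergent over a Donsker class; estimators are required to be root-$n$ or plug-in estimators of a directionally differentiable parameter. Without replacement, and under further conditions on the limit law, the bias and the noise, the selected size is within a stochastically bounded factor as accurate as the best size in the grid for the given sample. If the minimum is taken over all $m$, the rule can be inconsistent. The main tool is a small ball inequality, of optimal form, for resampling averages of unbounded degree with small influences.

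*Keywords and phrases:* $m$ out of $n$ bootstrap, subsampling, adaptive choice, Hoeffding decomposition, anti-concentration.

*AMS subject classifications:* 62G09, 60E15.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. random elements with distribution $P$, and let $\widehat P_n$ be the empirical measure of the first $n$ of them. We consider real statistics of two kinds:

(T) test statistics $T_n=T_n(X_1,\dots,X_n)$, which do not involve $P$;

(E) centred estimators $T_n=n^\alpha(\widehat\theta_n-\theta(P))$, where $\alpha>0$.

We assume throughout that the distribution $L_n$ of $T_n$ converges weakly to a distribution $L$. Let $\widehat L_m$ be the estimate of $L_n$ obtained by drawing $m$ out of the $n$ observations, with or without replacement (the *moon bootstrap*). The distance $d$ may be any distance which metrizes weak convergence or, if $L$ is continuous, the Kolmogorov distance.

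Sizes $m=o(n)$ repair many failures of the ordinary bootstrap; see Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). The last three authors proposed to choose the $m$ for which $\widehat L_m$ and $\widehat L_{m/2}$ are closest. We study this rule on the geometric grid introduced by Bickel and Sakov (2008). Fix $0<q<1$ and integers $J=J(n)\to\infty$ such that $q^Jn\to\infty$, however slowly. Put $m_j=\lceil q^jn\rceil$ and

$$\Delta_j=d(\widehat L_{m_j},L_n),\qquad \widehat\Delta_j=d(\widehat L_{m_j},\widehat L_{m_{j+1}}).\tag{1.1}$$

The index runs over $1\le j\le J$ for sampling without replacement and over $0\le j\le J$ for sampling with replacement. The rule selects the smallest minimizer $\hat\jmath$ of $\widehat\Delta_j$.

The first analysis of the proposal is due to Götze and Račkauskas (2001). Assuming asymptotic expansions, they showed that the observed discrepancy and the true error are stochastically equivalent along sequences $m=o(n)$. They left open the range $m\asymp n$ for general models. Bickel and Sakov (2008) gave sufficient conditions for consistency and obtained rates from Edgeworth expansions. When the ordinary bootstrap fails, they assume that $\widehat L_{\lambda n}$ has a random limit which is almost surely one-to-one in $\lambda$. This has to be checked for each statistic. For a recent comparison of selection rules by simulation, see Dalitz and Lögler (2024).

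The range $m\asymp n$ is where the consistency of the rule is decided. There $\widehat L_m$ is typically random and wrong, and two such distributions might agree on an event of positive probability. This does happen for the rule in its original form.

**Example 1.1.** Let $P$ have bounded support in $\mathbb R$, mean zero, variance one and nonzero third moment. Let $T_n=|n^{1/2}\overline X_n+a|$ with $a>0$, so that $L$ is the law of $|N(a,1)|$. Sample with replacement, and let $m^*$ minimize the Kolmogorov distance between $\widehat L_m$ and $\widehat L_{m/2}$ over *all* even $m\le n$. Let $L'$ be the law of $|N((3-2\sqrt2)a,1)|$. We prove in Section 5 that, for every $\varepsilon>0$,

$$\liminf_{n\to\infty}\ P\big(d(\widehat L_{m^*},L')<\varepsilon\big)\ \ge\ \Phi\big(-(4-2\sqrt2)a\big),$$

where $\Phi$ is the standard normal distribution function. For small $a$ the rule thus selects a wrong limit with probability close to $1/2$ or more.

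On the grid the situation is different. We call the discrepancy *reliable* if, for every $\varepsilon>0$,

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ P\big(\widehat\Delta_j\le\delta\ \text{ and }\ \Delta_j>\varepsilon\ \text{ for some } j\big)=0.\tag{1.2}$$

In words, neighbouring bootstrap distributions which agree are correct.

Theorem 2.1 establishes (1.2), and the consistency of the rule, for sampling without replacement. It assumes only that $T_n$ has no influential observations and converges jointly on overlapping samples. It needs no expansion, no representation of the statistic and no description of the random limit. Theorem 2.2 adds conditions on the limit law, the bias and the noise. It then gives the stochastic equivalence of $\widehat\Delta_j$ and $\Delta_j$ on the whole grid, and the bound $\Delta_{\hat\jmath}=O_P(\min_j\Delta_j)$. Theorem 3.1 establishes (1.2) and consistency for sampling with replacement. It assumes local weak convergence and, in case (E), a root-$n$ or plug-in estimator of a directionally differentiable parameter.

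These results rest on a zero–one law. Roughly speaking, in the absence of influential observations an identity between resampling expectations holds asymptotically with probability zero or one. Accidental agreement can therefore be excluded by comparing two expected values. The quantitative form of this law is Theorem 4.1.

Sections 2 and 3 treat the two sampling schemes. Section 4 states the small ball inequality, and Section 5 contains the proofs. We write $\nu h=\int h\,d\nu$, and $\varphi_\nu$ for the characteristic function of $\nu$. The notation $\xi_n\asymp_Pr_n$ means that both $\xi_n/r_n$ and $r_n/\xi_n$ are $O_P(1)$. For a function $H$ of the sample, $H^{(i)}$ denotes its value when $X_i$ is replaced by $X_i'$, where $X_1',X_2',\dots$ is an independent copy of the data.

## 2. Moon bootstrap without replacement

In this section $\widehat L_m$ is the conditional distribution, given the data, of $T_m$ evaluated at $m$ observations drawn in random order without replacement. In case (E), $\theta(P)$ is replaced by $\widehat\theta_n$. If $T_m$ is not symmetric, expectations involving $T_m$ include an average over the orderings of its arguments.

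**Assumption (C).** Let $T_m$ and $T_m'$ be computed from two samples of size $m$ which have $k$ observations in common and are put in independent random orders. Whenever $k/m\to\lambda\in(0,1)$, the pair $(T_m,T_m')$ converges in distribution.

**Assumption (N).** There are statistics $\widetilde T_m=T_m+o_P(1)$ such that $\max_{i\le m}|\widetilde T_m-\widetilde T_m^{(i)}|\to0$ in probability.

**THEOREM 2.1.** *Suppose that (C) and (N) hold. Then the discrepancy is reliable and $\Delta_{\hat\jmath}\to0$ in probability. If, moreover, $h(T)$ and $h(T')$ are correlated for some bounded continuous $h$ and some limit pair $(T,T')$ in (C), then $m_{\hat\jmath}/n\to0$ in probability.*

*Remark 2.1.* Neither assumption involves a rate. Both hold for

$$g\Big(m^{-1/2}\sum_{i\le m}\xi_m(X_i)\Big),$$

where $g:\mathbb R^r\to\mathbb R$ is continuous and the vectors $\xi_m(X_1)$ are centred, have convergent covariances and satisfy Lindeberg's condition. By a diagonal argument, they also hold for every statistic which can be approximated arbitrarily well in probability by such expressions, with $r$, $g$ and $\xi_m$ depending on the accuracy. This class contains continuous functionals of empirical processes over Donsker classes, degenerate U-statistics with a fixed square integrable kernel, and maximizers of localized empirical processes as in cube root asymptotics. The theorem does not require such an approximation.

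The next two examples show that neither assumption can be omitted.

**Example 2.1.** Let $P$ be uniform on $(0,1)$ and $T_m=\#\{i\le m:X_i\le1/m\}$. Then $L$ is a Poisson law and (C) holds. With probability tending to $\exp(-q^{-2})$, all observations exceed $1/m_2$. On this event $\widehat L_{m_1}=\widehat L_{m_2}=\delta_0$ and $\hat\jmath=1$.

**Example 2.2.** Let $P$ be standard normal and $q=1/2$. Put $T_m=k^{-1/2}(X_1+\dots+X_k)$, where $k$ is the largest power of $8$ not exceeding $m$. Then (N) holds and $L_m=L$. One of $\widehat\Delta_1,\widehat\Delta_2$ vanishes, so $\hat\jmath\le2$. The selected distribution is approximately normal with variance $1-k/n\le31/32$.

We turn to the accuracy of the rule. Put $\rho=1/2$ in case (T) and $\rho=\min(\alpha,1/2)$ in case (E).

**Assumption (B).** The distance $d$ is the Kolmogorov distance. The limit $L$ is continuous and, in case (E), has a bounded density. The bias $b(m)=d(L_m,L)$ is regularly varying with a negative index.

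**Assumption (D).** Either we are in case (E) with $\alpha<1/2$, or there is a compactly supported $C^2$ function $h$ such that

$$\liminf_{m\to\infty}\ m\operatorname{var}E\big(h(T_m)\,\big|\,X_1\big)>0.$$

In case (E) with $\alpha=1/2$ we also require $Lh'=0$.

**THEOREM 2.2.** *Suppose that (C), (N), (B) and (D) hold. Then, for every sequence $1\le j=j(n)\le J$,*

$$\widehat\Delta_j\asymp_P\Delta_j\asymp_Pb(m_j)+(m_j/n)^\rho.\tag{2.1}$$

*Furthermore,*

$$\Delta_{\hat\jmath}\Big/\min_{1\le j\le J}\Delta_j=O_P(1).\tag{2.2}$$

The denominator in (2.2) is the error attained by someone who knows $L_n$ and chooses $j$ after seeing the sample.

*Remark 2.2.* Assumption (D) excludes first order degenerate cases, such as $n\overline X_n^2$ and asymptotically linear estimators. For these we claim only the consistency given by Theorem 2.1. Assumption (N) enters Theorem 2.2 only for bounded $j$. It may be omitted there if the search is restricted to $j_1\le j\le J$, where $j_1<J$, $j_1\to\infty$ and $j_1=o(\log n)$. This version covers the maximum of a uniform sample.

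## 3. Moon bootstrap with replacement

Let $\mathcal P_0$ be a class of distributions containing all empirical measures and all distributions with a bounded density with respect to $P$. In case (E) we assume that $\theta$ is defined on $\mathcal P_0$. Let $L_m(Q)$ be the distribution of $T_m$ when $P$ is replaced by $Q$, both in the sampling and in the centring. In this section $\widehat L_m=L_m(\widehat P_n)$.

Let $\mathcal F$ be a countable $P$-Donsker class, so that $\nu_n=n^{1/2}(\widehat P_n-P)$ converges in law in $\ell_\infty(\mathcal F)$ to a tight Gaussian process $G$. The support $\mathbb S$ of $G$ is a linear space. It is the closure of the set of elements $z_h:f\mapsto P(fh)$, where $h$ is bounded and $Ph=0$.

**Assumption (W).** There are distributions $L(z)$, $z\in\mathbb S$, such that $L_{m_k}(Q_k)\to L(z)$ weakly whenever $m_k\to\infty$, $Q_k\in\mathcal P_0$ and $m_k^{1/2}(Q_k-P)\to z\in\mathbb S$ in $\ell_\infty(\mathcal F)$.

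**Assumption (W′).** Along the same sequences, $m_k^\alpha(\theta(Q_k)-\theta(P))$ has a finite limit $\theta'(z)$. Moreover, either $\alpha=1/2$ or $\widehat\theta_n=\theta(\widehat P_n)$.

Assumption (W) is the local weak convergence of Götze and Račkauskas (2001, Definition 3.1), which follows Beran (1997); we need it only on $\mathbb S$. The derivative $\theta'$ need not be linear.

**THEOREM 3.1.** *Suppose that (W) holds and, in case (E), that (W′) holds. Then the discrepancy is reliable and $\Delta_{\hat\jmath}\to0$ in probability.*

*Remark 3.1.* The grid contains $m=n$, and the theorem applies whether or not the ordinary bootstrap is consistent. No injectivity or expansion of $z\mapsto L(z)$ is assumed. For observations in a bounded interval with mean $\mu=0$ and positive variance, the class $\mathcal F=\{x,x^2\}$ covers $n\overline X_n^2$, the plug-in estimators of $|\mu|$ and $\max(\mu,0)$, and Hodges' estimator. It also covers Example 1.1, where the random limit fails to be one-to-one with positive probability. Thus the restriction to a grid affects the validity of the rule as well as its cost.

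## 4. A small ball inequality

In this section $X_1,\dots,X_n$ need only be independent. For $0<p<1$, we call $H$ a *$p$-average* if

$$H=\sum_{S\subset\{1,\dots,n\}}p^{|S|}(1-p)^{n-|S|}g_S,$$

where $g_S$ is a real measurable function of $(X_i)_{i\in S}$ and $|g_S|\le1$. Put $\iota(H)=E\max_i|H-H^{(i)}|$.

**THEOREM 4.1.** *For $p,\sigma\in(0,1)$ there are constants $c,C>0$, depending only on $p$ and $\sigma$, with the following property. If $H$ is a $p$-average with $\|H\|_2\ge\sigma$, if $0<\varepsilon<1$ and if $\iota(H)\le\varepsilon$, then*

$$P(|H|\le\varepsilon)\le C\exp\big\{-c\sqrt{\log(1/\varepsilon)}\big\}.\tag{4.1}$$

For normalized Gaussian polynomials of degree $r$, Carbery and Wright (2001) proved the bound $Cr\varepsilon^{1/r}$. Mossel, O'Donnell and Oleszkiewicz (2010) transferred it to multilinear polynomials with small influences. These bounds do not yield (4.1) by truncation: cutting $H$ at degree $r$ leaves an error of order $p^{r/2}$, and at that scale they are trivial.

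Our proof joins independent copies of $H$ by an analytic rotation. Rotations along circles were used for Gaussian polynomials by Kane (2011). For dimension-free estimates of sublevel sets of analytic functions in a ball, see Nazarov, Sodin and Volberg (2003).

*Remark 4.1.* The square root in (4.1) is optimal. Let the $X_i$ be random signs and $Z=n^{-1/2}\sum X_i$. Then $e^{isZ}$ is the average, with the above weights, of the products

$$\prod_{i\in S}\big(1+p^{-1}(e^{isX_i/\sqrt n}-1)\big),$$

whose moduli are at most $\exp(s^2/2p^2)$. Take $s=p\Sigma/\sqrt{2N}$, where $\Sigma$ is a sum of $N$ further random signs, and integrate over $\Sigma$. Since $E\exp(\Sigma^2/4N)\le\sqrt2$, the variable

$$H=2^{-1/2}\cos^N\big(pZ/\sqrt{2N}\big)$$

is a $p$-average. It satisfies $EH\ge1/2$, and $\iota(H)\to0$ as $n\to\infty$. For $\varepsilon=e^{-N^2}$ and large $n$,

$$P(|H|\le\varepsilon)\ge P\big(|pZ/\sqrt{2N}-\pi/2|\le e^{-N}\big)\ge e^{-C(p)N}.$$

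We shall use Theorem 4.1 in the following form.

**COROLLARY 4.2.** *Draw a fixed number of independent resamples, either of sizes at most $n$ with replacement or of sizes at most $\lceil qn\rceil$ without replacement. Let $H_n$ be the conditional expectation, given the data, of a function $g_n$ of these resamples with values in $[-1,1]$. If $\iota(H_n)\to0$ and $\liminf\|H_n\|_2>0$, then*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ P(|H_n|\le\delta)=0.$$

In particular, if $\iota(H_n)\to0$ and $H_n$ converges in distribution, then its limit vanishes with probability zero or one.

## 5. Proofs

The letters $c,C$ denote positive constants which may change from line to line.

*Proof of Example 1.1.* Put $z_0=2a/(1+2^{-1/2})=(4-2\sqrt2)a$ and $y_m=m^{1/2}\overline X_n$. Fix $R>z_0$. We work on the event $-R<y_n<-z_0$ and discard events of vanishing probability. Let $\widehat\sigma^2$ and $\widehat\kappa$ be the second and third central sample moments.

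By the Berry–Esseen theorem, $\widehat L_m$ is within $Cm^{-1/2}$ of the law of $|N(a+y_m,\widehat\sigma^2)|$. There is an even $m\asymp n$ with $y_m=-z_0+O(1/n)$. For this $m$ we have $a+y_m=-(a+y_{m/2})+O(1/n)$. Hence the minimal discrepancy is $O(n^{-1/2})$.

For fixed $t$, expansion of the characteristic function gives

$$\int\cos(tx)\,\widehat L_m(dx)=e^{-\widehat\sigma^2t^2/2}\cos\Big(ta+ty_m-\frac{\widehat\kappa t^3}{6\sqrt m}\Big)+O(1/m).$$

The difference of these integrals at $m$ and $m/2$ is therefore

$$-e^{-\widehat\sigma^2t^2/2}\sin(ta)\Big[(1-2^{-1/2})ty_m+(\sqrt2-1)\frac{\widehat\kappa t^3}{6\sqrt m}\Big]+O(y_m^2+1/m).$$

Take two positive values of $t$ with $\sin(ta)\ne0$. The corresponding vectors $(t,t^3)$ are linearly independent. So if $M$ is large, $\eta$ is small and $M\le m\le\eta n$, one of the two differences has modulus at least $c(|y_m|+m^{-1/2})\ge cn^{-1/4}$. By Hoeffding's inequality, both distributions have mass $O(1/n)$ outside $[0,\log n]$. Integration by parts now gives $d(\widehat L_m,\widehat L_{m/2})\ge cn^{-1/4}/\log n$.

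For $m<M$ the discrepancy stays away from zero, since the supports of $L_m$ and $L_{m/2}$ have different upper endpoints. Consequently $m^*>\eta n$, and $y=y_{m^*}$ lies in $[-R,-\eta^{1/2}z_0]$. The discrepancy at $m^*$ tends to zero, so $|a+y|-|a+2^{-1/2}y|\to0$. This forces $y\to-z_0$. Since $|a-z_0|=(3-2\sqrt2)a$, the claim follows by letting $R\to\infty$. ∎

The proof of Theorem 4.1 uses four lemmas. Write $f=\sum_Af_A$ for the Hoeffding decomposition of a function of $X=(X_1,\dots,X_n)$, and put $f_l=\sum_{|A|=l}f_A$. Let $E_i$ denote integration over $X_i$, and put $D_if=f-E_if$.

**LEMMA 5.1.** *Every $p$-average satisfies*

$$\sum_lp^{-l}\|H_l\|_2^2\le1,\qquad\sum_i\|D_iH\|_4^4\le\frac{8p}{1-p}\,\iota(H).$$

*Proof.* Write $H=E_Sg_S$, where $S$ contains each index independently with probability $p$. Since $(g_S)_A=0$ unless $A\subset S$, the Cauchy–Schwarz inequality gives $\|H_A\|_2^2\le p^{|A|}E_S\|(g_S)_A\|_2^2$. Summation proves the first claim.

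Put $a_i=H-E_S(g_S\mid i\notin S)$. The variables $\chi_i=(\mathrm I\{i\in S\}-p)/\sqrt{p(1-p)}$ are orthonormal, and $a_i=\sqrt{p/(1-p)}\,E_S(g_S\chi_i)$. By Bessel's inequality, $\sum_ia_i^2\le p/(1-p)$ at every sample point.

Since $H-a_i$ does not depend on $X_i$, we have $\nabla_i:=H-H^{(i)}=a_i-a_i^{(i)}$. Jensen's inequality, the exchangeability of $X_i$ and $X_i'$, and the bound $|\nabla_i|\le2$ give

$$E(D_iH)^4\le E\nabla_i^4\le4Ea_i^2\nabla_i^2\le8E\big(a_i^2\max_j|\nabla_j|\big).$$

Now sum over $i$. ∎

Let $X^1,\dots,X^k$ be independent copies of $X$. For $u\in\mathbb C^k$, let $R_i(u)$ act on the $i$th argument of a function by

$$R_i(u)f=E_if+\sum_{j=1}^ku_j\,(D_if)\big|_{X_i=X_i^j}.$$

For a list $\mathbf u=(u^1,\dots,u^n)$ of such vectors, put $R(\mathbf u)=R_1(u^1)\cdots R_n(u^n)$. Explicitly,

$$R(\mathbf u)f=\sum_A\ \sum_{j:A\to\{1,\dots,k\}}\ \prod_{i\in A}u^i_{j(i)}\ f_A\big(X_i^{j(i)},\,i\in A\big).$$

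The terms are orthogonal. With $|\cdot|$ denoting the Euclidean norm, we obtain

$$\|R(\mathbf u)f\|_2^2=\sum_A\|f_A\|_2^2\prod_{i\in A}|u^i|^2.\tag{5.1}$$

Write $H[u]=R(u,\dots,u)H$. This is a polynomial in $u$, and $H[e_j]=H(X^j)$ for the coordinate vectors $e_j$.

The next lemma is a variant of Bourgain's (1980) bound for Hoeffding projections; compare O'Donnell (2014, Section 10.4).

**LEMMA 5.2.** *If $|u^i|\le1$ for all $i$, then $\|R(\mathbf u)f_l\|_4\le4^l\|f\|_4$.*

*Proof.* For $a,y\in\mathbb C$ and $s=2\operatorname{Re}\bar ay$ we have

$$|a+y|^4=|a|^4+2|a|^2s+Q(y),\qquad Q(y)=2|a|^2|y|^2+(s+|y|^2)^2.$$

Since $s^2\le4|a|^2|y|^2$ and $(s+|y|^2)^2\ge|y|^4/5-s^2/4$,

$$|a|^2|y|^2+|y|^4/5\le Q(y)\le10|a|^2|y|^2+2|y|^4.$$

Let $Y,Y_1,\dots,Y_k$ be i.i.d. centred complex variables and $W=\sum u_jY_j$. Then $E|W|^2=|u|^2E|Y|^2$ and $E|W|^4\le3|u|^4E|Y|^4$. Hence $E|a+W|^4\le E|a+Y|^4$ when $|u|\le1/4$.

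Thus $R_i(u)$ is a contraction in $L_4$ for such $u$. By Fubini's theorem, $\|R(\zeta\mathbf u)f\|_4\le\|f\|_4$ for complex $\zeta$ with $|\zeta|=1/4$. Since $R(\zeta\mathbf u)f=\sum_l\zeta^lR(\mathbf u)f_l$, Cauchy's formula completes the proof. ∎

**LEMMA 5.3.** *There are $a\in(0,1)$ and $C$, depending only on $p$, such that the following holds. If $H$ is a $p$-average, $0<\varepsilon<1$, $\iota(H)\le\varepsilon$ and $\eta=\varepsilon^a$, then for all $k$ and all unit vectors $u\in\mathbb R^k$,*

$$P(|H|\le\varepsilon)\le P(|H[u]|\le2\eta)+C\eta.$$

*Proof.* We use Lindeberg's method, as do Mossel, O'Donnell and Oleszkiewicz (2010). Choose $\psi$ with $\mathrm I_{[-\eta,\eta]}\le\psi\le\mathrm I_{[-2\eta,2\eta]}$ whose first three derivatives are bounded by $C\eta^{-3}$. Put $f=\sum_{l\le r}H_l$. By Lemma 5.1 and (5.1), replacing $H$ by $f$ changes each of $E\psi(H)$ and $E\psi(H[u])$ by at most $C\eta^{-3}p^{r/2}$.

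Let $\mathbf u_i$ consist of $i$ copies of $u$ followed by $n-i$ copies of $e_1$. Then

$$R(\mathbf u_i)f=V+W,\qquad R(\mathbf u_{i-1})f=V+W',$$

where $V=R(\mathbf u_i)E_if$, $W=R(\mathbf u_i)D_if$ and $W'=R(\mathbf u_{i-1})D_if$. Condition on all variables whose lower index is not $i$. Then $V$ is fixed, while $W'=y(X_i^1)$ and $W=\sum_ju_jy(X_i^j)$ for some centred function $y$. So $W$ and $W'$ have the same first two conditional moments, and

$$|E\psi(V+W)-E\psi(V+W')|\le C\eta^{-3}\big(E|W|^3+E|W'|^3\big).$$

By (5.1) and Lemma 5.2, applied to $D_iH$,

$$E|W|^3\le\|W\|_2\|W\|_4^2\le C\,16^r\|D_iH\|_2\|D_iH\|_4^2,$$

and the same bound holds for $W'$. Moreover $\sum_i\|D_iH\|_2^2=\sum_ll\|H_l\|_2^2\le C$. Summing over $i$, and using the Cauchy–Schwarz inequality and Lemma 5.1, we get

$$|E\psi(H)-E\psi(H[u])|\le C\eta^{-3}\big(p^{r/2}+16^r\varepsilon^{1/2}\big).$$

Take $r=\lceil\log(1/\varepsilon)/(4\log16)\rceil$. If $a=a(p)$ is small enough, the bracket is at most $C\varepsilon^{4a}=C\eta^4$. ∎

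The last lemma is a standard estimate of Cartan type.

**LEMMA 5.4.** *Let $f$ be analytic in the strip $|\operatorname{Im}\vartheta|<\tau$, with $|f|\le M$, $M\ge e$ and $|f(0)|\ge1$. Then the set $\{\vartheta\in[0,\pi]:|f(\vartheta)|\le\delta\}$ has Lebesgue measure at most $C\delta^{c/\log M}$, where $c,C$ depend only on $\tau$.*

*Proof.* The map $w=\tanh(\pi\vartheta/4\tau)$ takes the strip onto the unit disc. It takes $[0,\pi]$ onto an interval $[0,r]$, $r<1$, with derivative bounded below. Regard $f$ as a function of $w$ and put $r'=(1+r)/2$.

Write $f=MBg$, where $B$ is the Blaschke product over the zeros $w_s$ of $f$ in $|w|<r'$. Then $|g|\le1$ and $|B(0)g(0)|\ge1/M$. Hence there are at most $N=\lceil\log M/\log(1/r')\rceil$ such zeros, and $|g(0)|\ge1/M$. Harnack's inequality for $-\log|g|$ in $|w|<r'$ gives $|g|\ge M^{-C}$ on $[0,r]$. On this interval, by the inequality of the means,

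$$|f|^{-1/(2N)}\le C\prod_s\Big(\frac2{|w-w_s|}\Big)^{1/(2N)}\le C\Big(1+\frac1N\sum_s|w-w_s|^{-1/2}\Big).$$

The right side has a bounded integral over $[0,r]$. Now apply Markov's inequality. ∎

*Proof of Theorem 4.1.* Let $k\ge2$, and let $U$ be uniform on the unit sphere of $\mathbb R^k$ and independent of the data. By Lemma 5.3 it suffices to bound $P(|H[U]|\le2\eta)$. Since $|H|\le1$, we have $P(|H|>\sigma/2)\ge3\sigma^2/4$. The variables $H[e_1],\dots,H[e_k]$ are independent copies of $H$. By symmetry,

$$P(|H[U]|\le2\eta)\le e^{-3k\sigma^2/4}+k\,P\big(|H[e_1]|>\sigma/2,\ |H[U]|\le2\eta\big).\tag{5.2}$$

Write $U=e_1\cos\Theta+V\sin\Theta$, where $V$ is a unit vector orthogonal to $e_1$ and independent of $\Theta$. The density of $\Theta$ on $[0,\pi]$ is proportional to $\sin^{k-2}\vartheta$ and is at most $k$. Consider the random trigonometric polynomial

$$f(\vartheta)=H[e_1\cos\vartheta+V\sin\vartheta].$$

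Define $\tau>0$ by $\cosh4\tau=1/p$. For complex $\vartheta$ with $|\operatorname{Im}\vartheta|\le2\tau$, formula (5.1) and Lemma 5.1 give

$$E|f(\vartheta)|^2=\sum_l\cosh^l(2\operatorname{Im}\vartheta)\,\|H_l\|_2^2\le1.$$

By periodicity and the mean value property over discs of radius $\tau$, it follows that $E\sup_{|\operatorname{Im}\vartheta|\le\tau}|f|^2\le C$. So $|f|\le e^k$ in this strip, except on an event of probability at most $Ce^{-2k}$.

Suppose that this bound holds and that $|f(0)|=|H[e_1]|>\sigma/2$. Apply Lemma 5.4 to $2f/\sigma$. Given the data and $V$, the probability that $|f(\Theta)|\le2\eta$ is then at most $Ck\eta^{c/k}$. Together with (5.2) and Lemma 5.3, this yields

$$P(|H|\le\varepsilon)\le e^{-3k\sigma^2/4}+Cke^{-2k}+Ck^2\varepsilon^{c/k}+C\varepsilon^a.$$

Take $k=2+\lfloor\sqrt{\log(1/\varepsilon)}\rfloor$. ∎

*Proof of Corollary 4.2.* The set $S_0$ of indices occurring in the resamples is exchangeable. Each index is missed with probability bounded away from zero, and these events are pairwise nonpositively correlated. By Chebyshev's inequality, $P(|S_0|\le p_0n)\to1$ for some $p_0<1$.

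Fix $p\in(p_0,1)$ and an independent binomial $(n,p)$ variable $N$. Enlarge or reduce $S_0$ at random to a set $S$ of size $N$. Then $S$ contains each index independently with probability $p$. The function

$$g_S=E\big(g_n\mathrm I\{S_0\subset S\}\,\big|\,S,X\big)$$

depends only on the $X_i$ with $i\in S$. The corresponding $p$-average differs from $H_n$ by at most $P(N<|S_0|)=o(1)$ at every sample point. Apply Theorem 4.1 to it. ∎

Theorems 2.1 and 3.1 will be deduced from the following two statements, for every $\varepsilon>0$:

$$\lim_{j_0\to\infty}\ \limsup_{n\to\infty}\ P\Big(\max_{j_0<j\le J+1}\Delta_j>\varepsilon\Big)=0,\tag{5.3}$$

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ P\big(\widehat\Delta_j\le\delta,\ \Delta_j>\varepsilon\big)=0\quad\text{for each fixed }j.\tag{5.4}$$

Together they give (1.2). Also $\widehat\Delta_{\hat\jmath}\le\Delta_J+\Delta_{J+1}\to0$ in probability by (5.3), so (1.2) gives $\Delta_{\hat\jmath}\to0$ in probability.

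It suffices to prove (5.3) and (5.4) for distances which metrize weak convergence. Indeed, the Kolmogorov distance dominates the Lévy distance, and weak convergence to a continuous $L$ implies convergence in the Kolmogorov distance.

*Proof of Theorem 2.1.* Put $\lambda_j=m_j/n$. Let $K_j$ be the subsampling distribution of $T_{m_j}$ with the true centring. Then

$$\widehat L_{m_j}=K_j*\delta_{-a_j},$$

where $a_j=0$ in case (T) and $a_j=\lambda_j^\alpha T_n$ in case (E).

For a bounded continuous complex function $h$, let $W_{l,m}(h)$ be the squared norm of the part of degree $l$ in the Hoeffding decomposition of the symmetrized kernel $h(T_m)$. Then $\sum_lW_{l,m}(h)\le\|h\|_\infty^2$. By orthogonality, for two samples with $k$ common observations and for the U-statistic $K_jh$,

$$Eh(T_m)\overline{h(T_m')}=\sum_l\frac{\binom kl}{\binom ml}W_{l,m}(h),\qquad E|K_jh|^2=\sum_l\frac{\binom{m_j}l}{\binom nl}W_{l,m_j}(h).\tag{5.5}$$

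In particular $K_jh$, which has mean $L_{m_j}h$, has variance at most $\lambda_j\|h\|_\infty^2$.

Every ball around $L$ contains a weak neighbourhood determined by finitely many bounded Lipschitz functions $h$. For each of them,

$$|\widehat L_{m_j}h-Lh|\le|K_jh-L_{m_j}h|+|L_{m_j}h-Lh|+C|a_j|.$$

Since $\sum_{j_0<j\le J+1}\lambda_j\le Cq^{j_0}$ and $m_{J+1}\to\infty$, Chebyshev's inequality and the tightness of $T_n$ prove (5.3).

Suppose that $W_{l,m}(h)\to w_l(h)$ for all $l$ along a subsequence. Then the first expression in (5.5) tends to

$$\Lambda_h(\lambda)=\sum_lw_l(h)\lambda^l$$

when $k/m\to\lambda\in(0,1)$. By (C), this function does not depend on the subsequence. Hence $W_{l,m}(h)\to w_l(h)$ along the full sequence, and $E|K_jh|^2\to\Lambda_h(q^j)$ for each fixed $j$. The coefficients are nonnegative, so $\Lambda_h$ is either constant or strictly increasing. Also $\Lambda_h(0)=|Lh|^2$.

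*Case 1: $\Lambda_h$ is strictly increasing for some $h(x)=e^{itx}$.* Fix $j$. The modulus of a characteristic function is unchanged by translation, so

$$H_n:=\tfrac12\big(|\widehat L_{m_j}h|^2-|\widehat L_{m_{j+1}}h|^2\big)=\tfrac12\big(|K_jh|^2-|K_{j+1}h|^2\big).$$

Thus $EH_n\to\frac12(\Lambda_h(q^j)-\Lambda_h(q^{j+1}))>0$. In terms of four independent subsamples, two of each size, $H_n$ is the conditional expectation of

$$\tfrac12\big[\cos t(T_{m_j}^*-T_{m_j}^{**})-\cos t(T_{m_{j+1}}^*-T_{m_{j+1}}^{**})\big].$$

Define $\widetilde H_n$ in the same way from the statistics $\widetilde T_m$ of (N). Each subsample is an i.i.d. sample from $P$, so $E|H_n-\widetilde H_n|\to0$. Taking the maximum inside the average over subsamples, we also have

$$\iota(\widetilde H_n)\le C\sum_{m\in\{m_j,m_{j+1}\}}E\min\Big(1,\max_{i\le m}|\widetilde T_m-\widetilde T_m^{(i)}|\Big)\to0.$$

By Corollary 4.2, $|\widetilde H_n|$ is bounded away from zero in probability, and hence so is $|H_n|$.

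Now $EK_j=L_{m_j}$, and the shifts $a_j$ are tight. So with probability arbitrarily close to one, $\widehat L_{m_j}$ and $\widehat L_{m_{j+1}}$ lie in a fixed compact set of distributions. On such a set the map $\nu\mapsto|\nu h|^2$ is uniformly continuous. It follows that $1/\widehat\Delta_j=O_P(1)$. The same argument applies to $\frac12(|K_jh|^2-|Lh|^2)$, whose mean also has a positive limit. Thus

$$1/\widehat\Delta_j=O_P(1),\qquad1/\Delta_j=O_P(1)\qquad\text{for each fixed }j.\tag{5.6}$$

This proves (5.4). It also shows that $\hat\jmath\to\infty$ in probability.

*Case 2: $\Lambda_h$ is constant for all $h(x)=e^{itx}$.* Then $\operatorname{var}K_jh\to0$ for these $h$, so $K_j\to L$ weakly in probability. In case (T) this proves (5.4).

In case (E), the pair $(\widehat L_{m_j},\widehat L_{m_{j+1}})$ converges in distribution to the pair of translates of $L$ by $-q^{j\alpha}T$ and $-q^{(j+1)\alpha}T$, where $T$ has law $L$. These translates coincide only if $T=0$, and then both equal $L$. The portmanteau theorem gives (5.4). If $L$ has no atom at zero, it also gives (5.6).

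Finally, under the additional hypothesis of the theorem, $w_l(h)>0$ for some $l\ge1$ and some $h$. Then $\operatorname{var}K_jh$ does not tend to zero, so we are in Case 1. ∎

*Proof of Theorem 2.2.* We keep the notation of the last proof. Relation (5.6) holds under the present assumptions. Indeed, if $\rho=1/2$, then (D) gives $w_1(h)>0$ and we are in Case 1. If $\rho<1/2$, we are in case (E) with $L$ continuous, where both cases give (5.6).

Put $b_j=b(m_j)$ and $v_j=q^{\rho j}$. By regular variation there is $\kappa<1$ such that $cb_{j+1}\le b_j\le\kappa b_{j+1}$ for $0\le j\le J$ and large $n$. Let $(\Gamma_j)$ stand for either of the families $(\Delta_j)$ and $(\widehat\Delta_j)$.

*Step 1: the bias.* As in Hoeffding (1963), $K_j$ is an average of empirical measures of $\lfloor n/m_j\rfloor$ independent variables with law $L_{m_j}$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $E\,d(K_j,L_{m_j})\le Cq^{j/2}$. By (B),

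$$|d(\widehat L_{m_j},L)-b_j|\le e_j:=d(K_j,L_{m_j})+C|a_j|.$$

The triangle inequality yields

$$cb_j-e_j-e_{j+1}\le\Gamma_j\le Cb_j+e_j+e_{j+1}.\tag{5.7}$$

Moreover $\sum_{i=j}^{J+1}e_i=O_P(v_j)$ along every sequence $j=j(n)$.

*Step 2: the noise.* We claim that for some $c_0>0$, with $\delta_j=q^{c_0j}+b_j^{1/2}$,

$$P\big(\Gamma_j\le\varepsilon v_j,\ |T_n|\le R\big)\le C_R(\varepsilon+\delta_j)\tag{5.8}$$

for all $R,\varepsilon>0$, all $1\le j\le J$ and large $n$.

If $\rho=1/2$, take $h$ from (D). Otherwise take any compactly supported $C^2$ function with $Lh'\ne0$. Let $S_j$ be the linear part of the Hoeffding decomposition of $K_jh$. It is a sum of $n$ i.i.d. centred terms bounded by $C\lambda_j$, and $\operatorname{var}S_j=\lambda_jW_{1,m_j}(h)$. By (5.5), the terms of higher degree together have norm at most $C\lambda_j$. Taylor's formula and the bound $|K_jh'-Lh'|\le Cd(K_j,L)$ give

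$$\widehat L_{m_j}h=L_{m_j}h+S_j-a_jLh'+\xi_j,\qquad E|\xi_j|\mathrm I\{|T_n|\le R\}\le C_Rv_j(v_j+b_j).$$

Put $M_j=S_j$ if $\rho=1/2$, and $M_j=-a_jLh'$ otherwise. The remaining one of these two terms either vanishes or has mean modulus at most $C_Rv_jq^{|\alpha-1/2|j}$ on $\{|T_n|\le R\}$. Hence, for small $c_0$,

$$E\big|\widehat L_{m_j}h-L_{m_j}h-M_j\big|\,\mathrm I\{|T_n|\le R\}\le C_Rv_j\delta_j^2.\tag{5.9}$$

Next, both $M=M_j$ and $M=M_j-M_{j+1}$ satisfy

$$\sup_yP(|M-y|\le\varepsilon v_j)\le C(\varepsilon+\delta_j).\tag{5.10}$$

If $\rho=1/2$, this follows from the Berry–Esseen theorem. The summands are $O(v_j^2)$ and, uniformly in $j$,

$$\|M\|_2\ge\|S_j\|_2-\|S_{j+1}\|_2=v_j\big(w_1(h)^{1/2}(1-q^{1/2})+o(1)\big).$$

If $\rho<1/2$, then $M$ is $T_n$ times a constant of exact order $v_j$, and $P(|T_n-y|\le\varepsilon)\le C\varepsilon+2b_0$ by (B).

Since $|\nu h-\nu'h|\le Cd(\nu,\nu')$, the claim (5.8) follows from (5.10) and from Markov's inequality applied to (5.9) at level $v_j\delta_j$.

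*Step 3: conclusion.* To prove (2.1), we may pass to a subsequence on which $j$ is constant or tends to infinity. The upper bound follows from (5.7). For constant $j$ the lower bound is (5.6). For $j\to\infty$, (5.8) gives $v_j=O_P(\Gamma_j)$, and then (5.7) gives $b_j=O_P(\Gamma_j)$.

Let $j^*$ minimize $b_j+v_j$, and call the minimum $r_n$. Then $r_n\to0$ and $j^*\to\infty$. Comparison with $j^*-1$ shows that $r_n\le Cv_{j^*}$. If $j^*<J$, comparison with $j^*+1$ shows that $b_{j^*+1}\ge cr_n$. We have $\Gamma_{j^*}=O_P(r_n)$. Fix large integers $A$ and $j_0$, and consider three ranges of $j$.

For $j>j^*+A$, inequality (5.7) gives $\Gamma_j\ge c\kappa^{-A}r_n-O_P(r_n)$, where the last term depends on neither $j$ nor $A$.

For $j_0<j<j^*-A$, apply (5.8) with $\varepsilon=q^{\rho(j^*-j)/2}$ and sum over $j$. All these $\Gamma_j$ exceed $cq^{-\rho A/2}r_n$, except with probability at most

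$$P(|T_n|>R)+C_R\big(q^{\rho A/2}+q^{c_0j_0}+b_J^{1/2}\big).$$

For $j\le j_0$, relation (5.6) gives $\Gamma_j/r_n\to\infty$ in probability.

Choosing first $R$ and then $j_0$ and $A$ large, we see that every minimizer of $\Gamma_j$ is $j^*+O_P(1)$. This holds for both families. Applying (2.1) to the sequences $j^*+i$ with $i$ fixed, we obtain $\Delta_{\hat\jmath}\asymp_Pr_n$ and $\min_j\Delta_j\asymp_Pr_n$. This proves (2.2).

On the restricted grid of Remark 2.2 we have $j^*>j_1$ for large $n$, since $b_{j_1+1}=o(v_{j_1})$. The same proof then applies, and (5.6) is not needed. ∎

*Proof of Theorem 3.1.* We use three facts from van der Vaart and Wellner (1996). The first is the extended continuous mapping theorem (Theorem 1.11.1). The second is that $x^2P(\|\delta_{X_1}-P\|_{\mathcal F}>x)\to0$ as $x\to\infty$ for a Donsker class (Lemma 2.3.9). The third is that $\nu_m$ converges in law to $G+z_h$ under sampling from $(1+m^{-1/2}h)P$ (Theorem 3.10.12).

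Every $z\in\mathbb S$ is the limit of a sequence as in (W). A diagonal argument therefore shows that $L(z)$ and $\theta'(z)$ are continuous on $\mathbb S$. Clearly $L(0)=L$ and $\theta'(0)=0$. Replacing $m_k$ by $\lfloor s^2m_k\rfloor$ gives $\theta'(sz)=s^{2\alpha}\theta'(z)$ for $s>0$.

By (W) at $z=0$, the distance $d(L_m(Q),L)$ is small whenever $m$ is large and $\|m^{1/2}(Q-P)\|_{\mathcal F}$ is small. Since $\|m_j^{1/2}(\widehat P_n-P)\|_{\mathcal F}\le Cq^{j/2}\|\nu_n\|_{\mathcal F}$, this proves (5.3).

Fix $j$ and put $Z=q^{j/2}G$. The pair $(\widehat L_{m_j},\widehat L_{m_{j+1}})$ converges in distribution to $(L(Z),L(q^{1/2}Z))$. By the portmanteau theorem, (5.4) will follow if we show that

$$L(Z)=L\quad\text{almost surely on the event }\ \Omega=\{L(Z)=L(q^{1/2}Z)\}.\tag{5.11}$$

We may assume that $P(\Omega)>0$.

*Step 1: the zero–one law.* Let $\Psi(\nu)$ be the real or imaginary part of $\varphi_\nu(t_1)\cdots\varphi_\nu(t_r)$. In case (E), require $t_1+\dots+t_r=0$, so that the centring cancels. Then

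$$H_n=\tfrac12\big(\Psi(\widehat L_{m_j})-\Psi(\widehat L_{m_{j+1}})\big)$$

is the conditional expectation of a function of $2r$ resamples with values in $[-1,1]$.

The second fact above gives $\max_i\|\nu_n-\nu_n^{(i)}\|_{\mathcal F}\to0$ in probability. Let $I$ maximize $|H_n-H_n^{(i)}|$. Then $(\nu_n,\nu_n^{(I)})$ converges in law to $(G,G)$, and (W) gives $H_n-H_n^{(I)}\to0$ in probability. Thus $\iota(H_n)\to0$.

The limit of $H_n$ vanishes on $\Omega$. By Corollary 4.2, it vanishes almost surely. Since $Z$ has support $\mathbb S$, continuity gives $\Psi(L(z))=\Psi(L(q^{1/2}z))$ for all $z\in\mathbb S$. Iterating this identity, we obtain

$$\Psi(L(z))=\Psi(L),\qquad z\in\mathbb S.$$

In case (T) this means that $L(z)=L$, and (5.11) follows.

In case (E), the values $\Psi(\nu)$ determine the joint law of the differences $Y_i-Y_1$ of an i.i.d. sequence from $\nu$. The empirical measure of these differences converges to a translate of $\nu$. Hence the values $\Psi(\nu)$ determine $\nu$ up to translation, and

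$$L(z)=L*\delta_{\ell(z)}$$

for a continuous function $\ell$ with $\ell(0)=0$. It remains to prove that $\ell(sz)=s\ell(z)$ for $s>0$, because then $\ell(Z)=0$ on $\Omega$.

*Step 2: pure translations.* We use an analyticity argument of the kind found in Hirano and Porter (2012) and Fang and Santos (2019). Put $\gamma=\ell+\theta'$. Fix $z=z_h$, with $h$ bounded and centred, and fix $t\ne0$ with $\varphi_L(t)\ne0$. Consider

$$f_m(s)=E_P\Big[e^{itT_m}\prod_{i\le m}\big(1+sm^{-1/2}h(X_i)\big)\Big].$$

For real $s$, assumptions (W) and (W′) give $f_m(s)\to\varphi_L(t)e^{it\gamma(sz)}$. For $s=x+iy$ in a bounded set and large $m$,

$$|1+sm^{-1/2}h|\le1+xm^{-1/2}h+y^2h^2/m,$$

so that $|f_m(s)|\le\exp(y^2Ph^2)$. By Vitali's theorem, $f_m$ converges to an entire function $f$ which satisfies the same bound.

The identity $f(s)\overline{f(\bar s)}=|\varphi_L(t)|^2$ holds for real $s$, and hence everywhere. So $f$ has no zeros. Hadamard's theorem gives $f(s)=\varphi_L(t)\exp\{i(\beta_1s+\beta_2s^2)\}$ with real $\beta_1,\beta_2$. Since $f$ is bounded on horizontal lines, $\beta_2=0$. Thus $\gamma(sz)=s\gamma(z)$, and by continuity this holds for all $z\in\mathbb S$.

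If $\alpha=1/2$, both $\gamma$ and $\theta'$ are positively homogeneous of degree one, and so is $\ell$.

Suppose finally that $\alpha\ne1/2$ and $\widehat\theta_n=\theta(\widehat P_n)$. Under sampling from $(1+sm^{-1/2}h)P$, the statistic $m^\alpha(\widehat\theta_m-\theta(P))$ converges in law to

$$\theta'(G+sz_h)=s^{2\alpha}\theta'(z_h+G/s).$$

This limit has law $L*\delta_{s\gamma(z_h)}$. Letting $s\to\infty$, we get $s^{1-2\alpha}\gamma(z_h)\to\theta'(z_h)$, which forces $\theta'(z_h)=0$. Hence $\theta'=0$ on $\mathbb S$. The limit above is then zero for all $s$ and $h$, so that $\gamma=0$ and $\ell=0$. ∎
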